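# Memory Makes Flat Finite-Horizon Markov Decision Process Problems NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For finite-horizon partially-observable Markov decision processes given by explicit tables, policy existence is NP-complete for stationary and time-dependent policies, and PSPACE-complete for history-dependent policies. These policy types are the two ends of one scale, the number of bits that the controller may remember. It is shown that between the ends the problem is NEXP-complete, even with two actions, two observations and a horizon $H$ written in unary.

The hardness survives large gaps in both memory and performance, up to a sharp threshold. Suppose that either $H^\delta$ bits suffice for performance 1, or $H^\alpha$ bits give performance at most $2^{-H^\beta}$, where $0<\delta\le\alpha\le1$ and $0<\beta<1$. Telling these cases apart is NEXP-complete if $\alpha+\beta<1$ and PSPACE-complete if $\alpha+\beta>1$. It follows, with no unproven assumption, that the memory needed for good control cannot be approximated in polynomial time within a factor $H^{1-\varepsilon}$. A factor $H$ is trivial.

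## 1 Introduction

Partially-observable Markov decision processes (POMDPs) are a standard model for acting on incomplete information in robotics, medicine and operations research. A controller chooses actions, the state of the process changes at random, and the controller sees only part of that state. What it saw earlier may help it later, so its performance depends on how much it can remember.

Mundhenk, Goldsmith, Lusena and Allender [19], extending work of Papadimitriou and Tsitsiklis [21], classified the finite-horizon *policy existence problem*: is there a policy of a given type with positive expected reward? For *flat* POMDPs, those given by explicit tables, the problem is NP-complete if the controller remembers no observations and PSPACE-complete if it may remember all of them. Their provably intractable cases all require a process with exponentially many states, described by a circuit.

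In this paper the memory is a parameter. The controller has a register of $b$ bits, which it may update by any rule. One might expect the complexity to rise from NP to PSPACE as $b$ grows. We show that it rises to NEXP and then falls back. Our main result, Theorem 7.1, locates the fall.

> Fix rationals $0<\delta\le\alpha\le1$ and $0<\beta<1$. Consider flat POMDPs with two actions, two observations, unary horizon $H$, at most $H^6$ states, and total reward 0 or 1 on every run. We are promised that either some policy with $H^\delta$ bits has performance 1, or every policy with $H^\alpha$ bits has performance at most $2^{-H^\beta}$, even with a free clock and random choices. Deciding which is NEXP-complete if $\alpha+\beta<1$, and PSPACE-complete if $\alpha+\beta>1$.

This strengthens the classification of [19] in two ways. Provable intractability is brought down from succinct to flat processes. In particular, the NEXP-hardness in [19, Theorem 6.11] holds when the only succinct part of the process is a scratch register that affects neither rewards nor the rest of the state. Also, the PSPACE-completeness in [19, Theorem 6.6] appears, in gap form, as the case $\alpha=1$ of a dichotomy. Tables 1 and 2 list the results, with theorem numbers or references beside the classes.

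| Memory of the controller | Existence |
|---|---|
| None (stationary or time-dependent) | NP [19] |
| $b$ bits, $b$ in the input | NEXP 7.2 |
| Last $w$ observations, $w$ in the input | NEXP 7.4 |
| Unrestricted (history-dependent) | PSPACE [19, 21] |

Table 1: Completeness results for flat POMDPs

| Exponents | Gap problem |
|---|---|
| $\alpha+\beta<1$ | NEXP 7.1 |
| $\alpha+\beta>1$ | PSPACE 7.1 |

Table 2: Completeness results with gaps in memory and performance

Earlier hardness results for bounded memory concern small controllers. Optimizing a memoryless policy or a policy graph of given size is NP-hard [16, 18], and with polynomially many memory states the problem lies in NP. Lusena, Goldsmith and Mundhenk [17] proved that optimal performance is hard to approximate for several policy types. Liberatore [14] bounded the circuit size of a policy for a succinct process and obtained $\mathrm{NP}^{\mathrm{PP}}$-completeness. On the positive side, short windows suffice when observations are informative [10]; see [13] for recent work on the design of finite-memory controllers.

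Hardness beyond PSPACE is known for flat processes with two separate controllers [4], or with a horizon written in binary [3]. With one unrestricted controller, even the multi-environment problem is PSPACE-complete [5]. We know of no earlier lower bound above PSPACE for the expected reward of one controller in a flat POMDP with unary horizon. The nearest analogues of our memory gap concern the smallest automaton consistent with a sample [6, 22]. Hardness within every fixed power of the number of states, as proved there, corresponds to every constant factor in the number of bits.

The main obstacle is that a flat process has only logarithmically many bits of its own. It cannot store a long question and ask it again, so the usual consistency test behind MIP = NEXP is unavailable. Instead, we make inconsistent answers expensive to remember. The controller must fold many answers into one long string. If all answers come from one oracle, that string is determined by a few recent coin tosses. If no oracle is acceptable, the string is forced to have large entropy.

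Several ingredients are borrowed. We use the proof systems of Babai, Fortnow and Lund [2] and Shamir [23], and the lossless condenser of Guruswami, Umans and Vadhan [11]. Checking a long transcript with a hidden fingerprint follows Lipton [15] and Condon [8]. Our folding step resembles the reduction of many oracle queries to one by Kalai and Raz [12], and the hash trees of Naor and Yung [20]. Long interactions are also used to separate honest from dishonest memory in bounded-storage cryptography [9]. The PSPACE-hardness in Theorem 7.1 is a routine consequence of [23]. The new parts are the entropy amplification of Section 6, the resulting NEXP-hardness, and the location of the threshold.

Sections 2 and 3 give the definitions and the problems. Section 4 proves the upper bounds. Section 5 turns a simple kind of game into a flat POMDP, and Section 6 constructs games that force large memory. Section 7 collects the completeness results.

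## 2 Definitions and Preliminaries

### 2.1 Complexity Theory: Proof Systems

Reductions are polynomial-time many-one reductions, and logarithms have base 2. A promise problem belongs to a class if some set in the class contains all its positive instances and none of its negative ones. For background see [1].

**Theorem 2.1** ([2]; see also [1, Chapter 11]) *Every $L\in\mathrm{NEXP}$ has a polynomial-time verifier of the following form. From an input $x$ and a random string $\rho$ it computes addresses $v_1(\rho),\dots,v_q(\rho)$ of equal length. It then receives bits $a_1,\dots,a_q$ and accepts or rejects. An oracle $f$ supplies the bits $a_i=f(v_i(\rho))$. If $x\in L$, some oracle is accepted for every $\rho$. If $x\notin L$, every oracle is rejected with probability at least $1/2$.*

We use a normal form of this verifier. Add a query to a new address $*$, and one more coin. If that coin is 0, accept iff the bit at $*$ is 0. If it is 1, accept iff the bit at $*$ is 1 or the original verifier accepts. Completeness is unchanged, and for $x\notin L$ every oracle is rejected with probability at least $1/4$. Moreover, for every $x$ and $\rho$ some tuple of answers is now accepted. By adding ignored queries we make $q$ a power of two.

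**Theorem 2.2** ([23]) *Every set in* PSPACE *has a polynomial-time public-coin interactive proof with completeness 1 and soundness error at most $1/4$.*

### 2.2 Markov Decision Processes

As in [19], a POMDP is a tuple $M=(\mathcal S,s_0,\mathcal A,\mathcal O,t,o,r)$. The finite sets $\mathcal S,\mathcal A,\mathcal O$ contain the states, actions and observations, and $s_0$ is the initial state. In state $s$ the controller sees $o(s)$. Action $a$ then earns the integer reward $r(s,a)$ and leads to $s'$ with probability $t(s,a,s')$.

We call $M$ *simple* if $\mathcal A=\mathcal O=\{0,1\}$, all rewards are nonnegative, and every run has total reward 0 or 1.

### 2.3 Policies, Memory and Performances

A *$b$-bit policy* is a function
$$\pi:\{0,1\}^b\times\mathcal O\to\mathcal A\times\{0,1\}^b .$$
The register starts at $0^b$. At each step, $\pi$ maps the register and the current observation to an action and a new register content. Thus $\pi$ is a finite-state controller with $2^b$ memory states. A *clocked* $b$-bit policy may use a different function at each step. For $b=0$ these are the stationary and the time-dependent policies, respectively. A *history-dependent* policy may use all observations made so far.

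The *performance* of a policy is its expected total reward in $H$ steps. We write $\mathrm{val}_b(M,H)$, $\mathrm{cval}_b(M,H)$ and $\mathrm{val}_\infty(M,H)$ for the best performance of a $b$-bit, a clocked $b$-bit and a history-dependent policy. Clearly
$$\mathrm{val}_b\le\mathrm{cval}_b\le\mathrm{val}_\infty .$$
With two observations, $\mathrm{val}_H=\mathrm{val}_\infty$, because there are fewer than $2^H$ histories of length less than $H$.

Random choices do not increase $\mathrm{cval}_b$. The choice for each step, register content and observation can be drawn in advance, which makes a randomized clocked policy a mixture of deterministic ones.

## 3 Representations and Computational Questions

All processes are flat: $t$, $o$ and $r$ are given as tables, with probabilities written as binary fractions. The numbers $H$ and $b$ are given in unary.

The *memory-bounded policy existence problem* is the set of pairs $(M,b)$ with $\mathrm{val}_b(M,|\mathcal S|)>0$. The horizon and the threshold are those of [19]. The clocked problem uses $\mathrm{cval}_b$ instead.

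For rationals $0<\delta\le\alpha\le1$ and $0<\beta<1$, the promise problem $\mathrm{GAP}(\delta,\alpha,\beta)$ has instances $(M,H)$ with $M$ simple and $|\mathcal S|\le H^6$. An instance is

- *positive* if $\mathrm{val}_{\lfloor H^\delta\rfloor}(M,H)=1$, and
- *negative* if $\mathrm{cval}_{\lfloor H^\alpha\rfloor}(M,H)\le 2^{-H^\beta}$.

Any larger constant could replace the exponent 6.

## 4 Upper Bounds

**Lemma 4.1** *Both memory-bounded policy existence problems, and all problems* $\mathrm{GAP}(\delta,\alpha,\beta)$*, are in* NEXP.

**Proof** Guess the table of the policy. Then compute, step by step, the joint distribution of the state and the register, and add up the expected rewards. This takes exponential time. □

The next lemma limits what can be lost by forgetting.

**Lemma 4.2** *If $M$ is simple and $B\ge1$, then*
$$\mathrm{cval}_B(M,H)\ge|\mathcal S|^{-H/B}\,\mathrm{val}_\infty(M,H).$$

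**Proof** Divide the horizon into $\lceil H/B\rceil$ blocks of at most $B$ steps. Consider a controller that is told the state at the beginning of each block. Its optimal performance $V$ is at least $\mathrm{val}_\infty(M,H)$. By backward induction over the blocks, it has an optimal policy whose actions within a block depend only on the number of the block, its first state, and the observations made in it.

There are at most $|\mathcal S|^{\lceil H/B\rceil-1}\le|\mathcal S|^{H/B}$ sequences of first states. The runs with one such sequence therefore contribute at least $|\mathcal S|^{-H/B}V$ to $V$. Let an ordinary controller act as though it had been told this sequence. It needs only a clock and the observations of the current block. It earns the same contribution when the sequence occurs, and a nonnegative reward otherwise. □

**Corollary 4.3** *If $\alpha+\beta>1$, then* $\mathrm{GAP}(\delta,\alpha,\beta)$ *is in* PSPACE.

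**Proof** Positive instances have $\mathrm{val}_\infty=1$. Conversely, if $\mathrm{val}_\infty=1$, Lemma 4.2 gives
$$\mathrm{cval}_{\lfloor H^\alpha\rfloor}\ge2^{-12H^{1-\alpha}\log H}.$$
Once $H$ exceeds a constant, this is greater than $2^{-H^\beta}$, so the instance is not negative. Whether $\mathrm{val}_\infty=1$ can be decided in polynomial space by depth-first evaluation of the tree of histories [19, 21]. Instances with bounded $H$ are solved by trying all policies. □

## 5 Games and Flat MDPs

A *game* of length $N$ and locality $\Lambda$ has positions $1,\dots,N$. Each position is either a *coin* or a *move*, and at least one is a coin. The positions are filled in order to form a *transcript* $w\in\{0,1\}^N$. Coins are independent and uniform. A *strategy* gives each move as a function of the earlier coins.

A *term* is a Boolean function of at most $\Lambda$ consecutive positions, given by its truth table. A *check* requires a specified sum of terms to be 0 modulo 2. A game has at most $N$ checks, and it is *won* if the transcript satisfies all of them.

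We need two ways of measuring a strategy.

- It *holds at most $b$ coins* if, for every $h$, the moves after position $h$ together depend on at most $b$ of the coins in positions $1,\dots,h$.
- Its *tails* are the strings that it can produce after the last coin.

**Lemma 5.1** *From a game and a number $\tau\ge1$ one can construct a simple POMDP $M$ with at most $2^{\Lambda+7}N^3\tau$ states, in time polynomial in $\tau$, $2^\Lambda$ and the size of the game. After $\tau(N+1)$ steps, $M$ is in an absorbing state with reward 0. For all $H\ge\tau(N+1)$ the following hold.*

1. *If some strategy always wins and holds at most $b$ coins, then $\mathrm{val}_{b+\lceil\log(N+1)\rceil}(M,H)=1$.*
2. *If every strategy with at most $2^{B+1}$ tails wins with probability at most $1/4$, then $\mathrm{cval}_B(M,H)\le2^{-\tau}$.*

**Proof** Number the checks from 0. Grouping terms by their last position, write check $i$ as $e_i(w)=0$, where
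$$e_i(w)=\sum_{h=1}^N\varphi_{i,h}(w_{h-\Lambda+1},\dots,w_h)\pmod 2$$
and $w_h=0$ for $h\le0$. Let $F$ be the field of characteristic 2 with $4N\le|F|<8N$.

The process plays the game up to $\tau$ times. It has one absorbing sink. Each play has a start state and states $(h,v,\xi,\eta)$, where $1\le h\le N$, the string $v$ consists of the last $\Lambda$ bits of the transcript, and $\xi,\eta\in F$. The observation is the last bit of $v$. In start states and in the sink it is 0.

On leaving a start state, the process chooses $\xi$ uniformly, and begins with $\eta=0$. In step $h$ of the play, $w_h$ is a fresh random bit if $h$ is a coin, and the controller's action if $h$ is a move. The process updates $v$ and adds $\sum_i\varphi_{i,h}(v)\xi^i$ to $\eta$. After $N$ steps, therefore,
$$\eta=\sum_i e_i(w)\,\xi^i .$$
In step $N+1$ the play *passes* if $\eta=0$. A failed play leads to the sink. A passed play leads to the next start state, except that the last one earns reward 1 and leads to the sink. All other rewards are 0. There are $\tau(1+N2^\Lambda|F|^2)+1$ states, which is within the stated bound.

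For part 1, let $J_h$ be the set of coins up to position $h$ on which later moves depend. Then $|J_h|\le b$ and $J_h\subseteq J_{h-1}\cup\{h\}$. So a policy can maintain $h$ and the values of the coins in $J_h$, and follow the strategy in every play. All plays pass.

For part 2, fix a clocked $B$-bit policy. Condition on reaching a given start state with a given register content. During this play the policy sees only the transcript. It therefore follows a strategy, and $w$ is independent of $\xi$.

After the last coin, every observation repeats the policy's own previous action. Hence the tail is determined by that coin and the register content at the moment when it is observed. There are at most $2^{B+1}$ tails, so the game is won with probability at most $1/4$.

For a losing transcript, $\eta$ is the value at $\xi$ of a nonzero polynomial of degree less than $N$. It vanishes with probability at most $1/4$. Each play thus passes with conditional probability at most $1/2$. □

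Two devices will be used to describe games. A *cell* is a block of at most $\Lambda$ consecutive moves, each required by a check to equal a specified earlier bit. Any function of a cell is a term, and may be used in any number of checks. To *evaluate a circuit* on earlier bits, we append for each gate a cell containing its inputs and a move for its output, with a check that the output is correct. With fan-in two this takes at most three moves per gate.

## 6 Games that Force Large Memory

### 6.1 Lossless Compression

We use the condenser of Guruswami, Umans and Vadhan [11]. Its linearity in characteristic 2 was observed by Cheraghchi [7]. We include the argument of [11] for the case we need.

**Lemma 6.1** (cf. [11]) *Let $d,K\ge1$. In time polynomial in $K$ and $2^d$ one can compute $\mathrm{GF}(2)$-linear maps*
$$C_\sigma:\{0,1\}^{2dK}\to\{0,1\}^{dK},\qquad\sigma\in\{0,1\}^d,$$
*with the following property. For every random string $P\in\{0,1\}^{2dK}$ that takes at most $2^K$ values, there is a function $D$ with*
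$$\Pr[D(\sigma,C_\sigma(P))\ne P]\le 2K^2/2^d ,$$
*where $\sigma$ is uniform and independent of $P$.*

**Proof** Let $F=\mathrm{GF}(2^d)$. Find an irreducible $E\in F[Y]$ of degree $2K$; in characteristic 2 this takes deterministic polynomial time [24]. Read an input as a polynomial $p\in F[Y]$ of degree less than $2K$, and put
$$p_i=p^{2^i}\bmod E,\qquad C_\sigma(p)=(p_0(\sigma),\dots,p_{K-1}(\sigma)).$$
This map is linear over $\mathrm{GF}(2)$. Let $A=2^d-2K^2$, which we may assume positive. For a nonempty set $X$ of at most $2^K$ inputs, let
$$\Gamma(X)=\{(\sigma,C_\sigma(p)):\sigma\in F,\ p\in X\}.$$
We claim that $|\Gamma(X)|\ge A|X|$.

Suppose not, and let $j_0,\dots,j_{K-1}$ denote the binary digits of $j$. By counting coefficients, some nonzero polynomial
$$Q=\sum_{0\le j<|X|}Q_j(Y)\,Z_0^{j_0}\cdots Z_{K-1}^{j_{K-1}},\qquad \deg Q_j<A,$$
vanishes on $\Gamma(X)$. Since $E$ has no root in $F$, we may divide by a power of $E$ and assume that $E$ does not divide every $Q_j$.

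For $p\in X$, the polynomial $Q(Y,p_0(Y),\dots,p_{K-1}(Y))$ has degree less than $2^d$ and vanishes on $F$. It is therefore zero. Reducing modulo $E$ gives $\sum_jQ_jp^j=0$ in the field $F[Y]/(E)$. So a nonzero polynomial of degree less than $|X|$ has $|X|$ roots, a contradiction.

Now list the values of $P$ in order of nonincreasing probability. Let $D(\sigma,y)$ be the first value that $C_\sigma$ maps to $y$, if there is one. For an initial segment $X$ of the list, exactly $|\Gamma(X)|$ pairs in $F\times X$ are decoded correctly. So the bound holds for the uniform distribution on each initial segment. The distribution of $P$ is a mixture of these. □

### 6.2 The Games

Fix $L\in\mathrm{NEXP}$, a verifier for it in normal form, and an integer constant $c\ge2$. For an input $x$ we define games $G_0,\dots,G_c$. Each produces a *name* and a *label*. The name is a function of the coins alone, and in a winning transcript it appears at fixed positions. The label is the string found at certain other fixed positions.

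The game $G_0$ begins as follows.

1. Coins give the verifier's random string $\rho$.
2. Moves give answers $a_1,\dots,a_q$.
3. Coins give a uniform index $i\in\{1,\dots,q\}$.
4. A circuit is evaluated that computes $v_i(\rho)$, $a_i$ and the verifier's decision. A check requires acceptance.

Let $\lambda$ be the total length of these four parts. It is polynomial in $|x|$, and it bounds both $q$ and the address length $m_0\ge1$. Let $k\ge2$ be the least power of two such that
$$k\ge2^{c+4}(c+1)\,\lambda\,d^{\,c+1},\qquad\text{where } d=(3c+4)\log k. \tag{1}$$
Then $k$ is polynomial in $|x|$. All our games have locality $d+1$. Names and labels in $G_j$ have lengths
$$m_j=d^{\,j}m_0\qquad\text{and}\qquad\ell_j=d\,k^{j+2}.$$

The game $G_0$ ends with $\ell_0$ moves, each checked to equal the computed bit $a_i$. These moves form the label. The name is $v_i(\rho)$.

For $j\ge1$, write $m=m_{j-1}$ and $\ell=\ell_{j-1}$. Take the maps $C_\sigma:\{0,1\}^{2\ell}\to\{0,1\}^\ell$ of Lemma 6.1 with $K=k^{j+1}$.

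The game $G_j$ starts with $k$ consecutive copies of $G_{j-1}$, its *children*, together with their checks. Let their names be $z_1,\dots,z_k$ and their labels $y_1^0,\dots,y_k^0$. Then come rounds $u=1,\dots,m$, each with three parts.

- **Expand.** For each $i$, moves give a string $P_i^u\in\{0,1\}^{2\ell}$, whose halves are numbered 0 and 1. The half numbered by the $u$th bit of $z_i$ must equal $y_i^{u-1}$.
- **Toss.** Coins give one string $\sigma_u\in\{0,1\}^d$, common to all $i$.
- **Compress.** For each $i$, moves give a string $y_i^u\in\{0,1\}^\ell$, which must equal $C_{\sigma_u}(P_i^u)$.

The name of $G_j$ is $\sigma=\sigma_1\cdots\sigma_m$. Its label is $y_1^m\cdots y_k^m$, which lies after the last coin.

The two requirements are expressed by checks as follows. After $P_i^u$ we append $\ell$ cells of three bits. Cell $l$ contains the $u$th bit of $z_i$ and the $l$th bit of each half of $P_i^u$. One check compares the selected bit with the $l$th bit of $y_i^{u-1}$.

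After $y_i^u$ we append $2\ell$ cells, each containing $\sigma_u$ and one bit of $P_i^u$. By linearity, every bit of $C_{\sigma_u}(P_i^u)$ is a sum of functions of these cells. So one check for each bit of $y_i^u$ suffices. In all, there are no more checks than positions.

The *own* positions of a copy of $G_j$ are those outside its children.

**Lemma 6.2** *The game $G_c$ can be constructed in polynomial time and has length less than $k^{c+3}$. Each $G_j$ has at most $k^{j+1}$ coins. For every $x$, some strategy always wins $G_c$.*

**Proof** A round has length $d+k\ell(2d+8)\le3dk\ell$, since $d\ge10$. So $G_j$ has at most $3\lambda d^{\,j+1}k^{j+2}$ own positions, and this also holds for $j=0$. There are $k^{c-j}$ copies of $G_j$ in $G_c$. By (1), the total length is at most
$$3(c+1)\lambda d^{\,c+1}k^{c+2}<k^{c+3}.$$
A truth table has at most $2^{d+1}=2k^{3c+4}$ entries, so the construction takes polynomial time.

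A copy of $G_i$ has at most $\lambda d^{\,i}$ own coins. Hence $G_j$ has at most $(c+1)\lambda d^{\,c}k^j\le k^{j+1}$ coins in all.

To win, give accepted answers in each copy of $G_0$, which the normal form makes possible. In each round set both halves of $P_i^u$ equal to $y_i^{u-1}$. Make every other move as its check requires. □

### 6.3 Inputs in the Set

**Lemma 6.3** *If $x\in L$, some strategy always wins $G_c$ and holds at most $k^2$ coins.*

**Proof** We construct winning strategies under which the label of $G_j$ is a fixed function $f_j$ of its name. Let $f$ be an oracle that is always accepted. In $G_0$, answer according to $f$. Then $f_0(z)$ is the bit $f(z)$ repeated $\ell_0$ times.

Given $f_{j-1}$, put $g_0=f_{j-1}$. For $1\le u\le m$ and $z'\in\{0,1\}^{m-u}$, define
$$g_u(\sigma_1,\dots,\sigma_u;z')=C_{\sigma_u}\bigl(g_{u-1}(\sigma_1,\dots,\sigma_{u-1};0z'),\ g_{u-1}(\sigma_1,\dots,\sigma_{u-1};1z')\bigr).$$
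Play the children by the strategy already constructed. In round $u$, let $z'$ be $z_i$ without its first $u$ bits, and take for $P_i^u$ the argument of $C_{\sigma_u}$ above. Make all other moves as their checks require.

By induction on $u$, the selected half of $P_i^u$ is $y_i^{u-1}$, and $y_i^u=g_u(\sigma_1,\dots,\sigma_u;z')$. So the game is won. In the last round $z'$ is empty. The label thus consists of $k$ copies of $g_m(\sigma)$, and this defines $f_j(\sigma)$.

Under this strategy, the own moves of a copy depend only on its own coins and on the names of its children. The name of a child depends only on that child's own coins. So the own coins of a copy are not needed once its parent has ended.

At any position, at most $c$ copies with children are in progress. The coins held belong to their children or to $G_c$ itself. By (1), their number is at most $(ck+1)\lambda d^{\,c}\le k^2$. □

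### 6.4 Inputs outside the Set

We now show that, for $x\notin L$, the label is hard to guess from the name. This holds for every strategy, whatever its memory. Put
$$\theta=2k^{-c-2},\qquad\gamma_j=\Bigl(1-\frac1{4\lambda}\Bigr)^{(k/2)^j}.$$
Since $2^d=k^{3c+4}$ and $K\le k^{c+1}$, the error in Lemma 6.1 is at most $\theta$ at every level.

**Lemma 6.4** *Let $x\notin L$ and $0\le j\le c$. For every strategy for $G_j$ there is a set of* bad *coin sequences, of probability at most $j\,k^j\lambda d^{\,c}\theta$, such that for every function $g$ from names to labels,*
$$\Pr[\,\text{the game is won, the coins are not bad, and label}=g(\text{name})\,]\le\gamma_j .$$

**Proof** We use induction on $j$. For $j=0$ no sequence is bad. Let $f(z)$ be the first bit of $g(z)$. For at least a quarter of the strings $\rho$, the verifier rejects $f$. For such a $\rho$, either the strategy's answers are rejected, or one of them differs from the answer of $f$. The index $i$ is tossed after the answers are fixed, so it hits a differing answer with probability at least $1/q$. The event in the lemma therefore has probability at most $1-1/(4q)\le\gamma_0$.

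Let $j\ge1$, and fix a strategy. Write $\omega_i$ for the coins of child $i$. Each value of $\omega_1,\dots,\omega_{i-1}$ determines a strategy for child $i$, and hence, by induction, a set of bad values of $\omega_i$. Let $W$ be the event that all children are won and no $\omega_i$ is bad. Put
$$Z=(z_1,\dots,z_k),\qquad Y=(y_1^0,\dots,y_k^0).$$

*The labels of the children are jointly hard to guess.* We claim that every function $\Phi$ satisfies
$$\Pr[W\text{ and }Y=\Phi(Z)]\le\gamma_{j-1}^{k/2}=\gamma_j. \tag{2}$$

Let $\mu_z(y)=\Pr[W\text{ and }Y=y\mid Z=z]$. By the Cauchy–Schwarz inequality, the square of the left side of (2) is at most $\mathrm E\sum_y\mu_Z(y)^2$. This is the probability that two runs of the children, independent given $Z$, both satisfy $W$ and have the same labels.

Each $z_i$ is a function of $\omega_i$ alone, and the $\omega_i$ are independent. We can therefore generate the two runs child by child. For child $i$, draw $\omega_i$ uniformly, and then draw $\omega_i'$ uniformly among the sequences with the same name.

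Condition on all earlier pairs. This fixes the strategy for child $i$ in each run. For every possible name $z$, draw in advance the sequence $\omega_i'$ to be used if $z_i=z$, and let $g'(z)$ be the label that the second run would then produce. The function $g'$ is independent of $\omega_i$.

Apply the induction hypothesis to each value of $g'$. With conditional probability at most $\gamma_{j-1}$, child $i$ of the first run is won, is not bad, and has the same label as in the second run. Multiplying over $i$ gives $\mathrm E\sum_y\mu_Z(y)^2\le\gamma_{j-1}^k$, which proves (2).

*The rounds can be undone.* The string $P_i^u$ is a function of the coins of $G_j$ that precede $\sigma_u$. It is thus independent of $\sigma_u$, and by Lemma 6.2 it takes at most $2^{k^{j+1}}$ values. Lemma 6.1 gives a function $D_i^u$, depending only on the strategy, such that
$$D_i^u\bigl(\sigma_u,C_{\sigma_u}(P_i^u)\bigr)=P_i^u \tag{3}$$
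fails with probability at most $\theta$.

Call a coin sequence for $G_j$ bad if some $\omega_i$ is bad, or if (3) fails for some $i$ and $u$. This has probability at most
$$k\cdot(j-1)k^{j-1}\lambda d^{\,c}\theta+km\theta\ \le\ j\,k^j\lambda d^{\,c}\theta .$$

Suppose that the game is won and the coins are not bad. Then $P_i^u=D_i^u(\sigma_u,y_i^u)$, and the $u$th bit of $z_i$ tells which half of it is $y_i^{u-1}$. Going from $u=m$ down to $u=1$ recovers $y_i^0$. So there is a function $R$, depending only on the strategy, with
$$Y=R(Z,\sigma,\text{label})$$
on all such runs.

Consequently, the event in the lemma implies both $W$ and $Y=R(Z,\sigma,g(\sigma))$. The name $\sigma$ is independent of the children's coins, which determine $W$, $Y$ and $Z$. For each fixed $\sigma$, apply (2) with $\Phi(Z)=R(Z,\sigma,g(\sigma))$. Averaging over $\sigma$ gives the bound $\gamma_j$. □

**Corollary 6.5** *Let $x\notin L$ and $B=k^{c-1}$. A strategy for $G_c$ with at most $2^{B+1}$ tails wins with probability at most $1/4$.*

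**Proof** The label is part of the tail, so it takes at most $2^{B+1}$ values. Apply Lemma 6.4 to the constant function for each of them. By (1), the bad sequences have probability at most $2c\lambda d^{\,c}/k^2\le1/8$, and
$$\gamma_c\le2^{-(k/2)^c/(4\lambda)}\le2^{-2B}.$$
The probability of winning is therefore at most $1/8+2^{B+1}2^{-2B}\le1/4$. □

## 7 Policy Existence Problems

**Theorem 7.1** *Let $0<\delta\le\alpha\le1$ and $0<\beta<1$ be rational.*

1. *If $\alpha+\beta<1$, then* $\mathrm{GAP}(\delta,\alpha,\beta)$ *is* NEXP*-complete. It remains so on instances with history-dependent value 1.*
2. *If $\alpha+\beta>1$, then* $\mathrm{GAP}(\delta,\alpha,\beta)$ *is* PSPACE*-complete.*

**Proof** Membership follows from Lemma 4.1 and Corollary 4.3.

For hardness in part 1, let $L\in\mathrm{NEXP}$. Choose an integer $e$ with $\delta e\ge3$ and $(1-\alpha-\beta)e\ge6$, and put $c=\lceil\alpha e\rceil+1$. On input $x$, construct $G_c$, and let $N<k^{c+3}$ be its length. Apply Lemma 5.1 with
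$$\tau=k^{\lceil\beta e\rceil},\qquad H=k^e .$$
Since $c+3+\lceil\beta e\rceil\le e$, we have $\tau(N+1)\le H$. Since $H\ge k^{c+4}$, the number of states is at most
$$2^{d+8}N^3\tau\le256\,k^{5c+10}H\le H^6 .$$
By Lemmas 6.2 and 5.1, $\mathrm{val}_\infty(M,H)=1$ for every $x$.

If $x\in L$, Lemmas 6.3 and 5.1 give a policy of performance 1 with
$$k^2+\lceil\log(N+1)\rceil\le k^3\le H^\delta$$
bits. If $x\notin L$, Corollary 6.5 and Lemma 5.1 give $\mathrm{cval}_B(M,H)\le2^{-\tau}$, where $B=k^{c-1}\ge H^\alpha$ and $\tau\ge H^\beta$. This proves part 1.

For hardness in part 2, let $L\in\mathrm{PSPACE}$, and write the proof system of Theorem 2.2 as a game. The verifier's messages are coins and the prover's messages are moves. At the end, a circuit for the verifier's decision is evaluated and checked to accept. The game has locality 2 and polynomial length $N$. If $x\in L$, some strategy always wins, and it holds at most $N$ coins. Otherwise every strategy wins with probability at most $1/4$.

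Choose an integer $e$ with $\delta e\ge2$ and $\beta e\le e-1$. Put $k=N+4$, $\tau=k^{e-1}$ and $H=k^e$. Lemma 5.1 gives a process with at most $H^6$ states. If $x\in L$, then $k^2\le H^\delta$ bits suffice for performance 1. If $x\notin L$, every policy has performance at most $2^{-\tau}\le2^{-H^\beta}$. □

**Corollary 7.2** *The memory-bounded policy existence problems for flat POMDPs, clocked and unclocked, are* NEXP*-complete, even with two actions and two observations.*

**Proof** Membership is Lemma 4.1. For hardness, take the instances constructed for $\mathrm{GAP}(1/3,1/3,1/3)$, and let $b=\lfloor H^{1/3}\rfloor$. Add unreachable states until $|\mathcal S|=H^6$. The process is absorbed within $H$ steps, so raising the horizon to $|\mathcal S|$ changes no performance. Now double the final reward and give reward $-1$ in the initial state. A performance $p$ becomes $2p-1$, which is positive iff $p>1/2$. □

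To compare this with [19, Theorem 6.11], move the register $\mu$ into the process. The states become $(s,\mu)$, the observations $(o(s),\mu)$, and the actions $(a,\mu')$. The stationary and time-dependent policies of this process are exactly the unclocked and clocked $b$-bit policies of $M$. The process has a small circuit description, and adding unreachable states makes its horizon logarithmic in its size. So Corollary 7.2 implies the hardness part of that theorem for this restricted family of compressed processes.

For simple $M$, let $\mathrm{mem}(M,H)$ be the least $b\ge1$ with $\mathrm{val}_b(M,H)\ge\frac12\mathrm{val}_\infty(M,H)$. It always lies between 1 and $H$.

**Corollary 7.3** *For every $0<\varepsilon<1$, it is* NEXP*-hard to compute a number between $\mathrm{mem}(M,H)$ and $H^{1-\varepsilon}\,\mathrm{mem}(M,H)$. In particular, no polynomial-time algorithm does so.*

**Proof** We may take $\varepsilon$ rational. Use Theorem 7.1 with $\delta=\varepsilon/3$, $\alpha=1-\varepsilon/3$ and $\beta=\varepsilon/6$, on the constructed instances, which have $\mathrm{val}_\infty=1$. For a positive instance the number computed is at most $H^{1-2\varepsilon/3}$. For a negative instance it exceeds $H^{1-\varepsilon/3}$. Finally, $\mathrm P\ne\mathrm{NEXP}$ by the time hierarchy theorem. □

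The same hardness holds for the simplest form of memory. A *$w$-window policy* chooses its action as a function of the last $w$ observations, or of all observations while there are fewer than $w$. With two observations it is a special $w$-bit policy.

**Corollary 7.4** *Part 1 of Theorem 7.1 remains true if positive instances must have an $\lfloor H^\delta\rfloor$-window policy of performance 1. The existence problem for $w$-window policies, with $w$ in unary, is* NEXP*-complete.*

**Proof** Choose a rational $0<\delta'<\delta$ with $(1+2\delta')(\alpha+\beta)<1$. Start with a constructed instance $(M,H)$ of $\mathrm{GAP}(\delta',(1+2\delta')\alpha,(1+2\delta')\beta)$. We may assume that $H$ is large. Put $b=\lfloor H^{\delta'}\rfloor$ and $T=2b+5$.

Form $M'$ by inserting $T$ idle steps between each observation of $M$ and the following action of $M$. In an idle step the state of $M$ is frozen, and the action chosen becomes the next observation. The new horizon is $H'=(T+1)H\le H^{1+2\delta'}$, and there are $(2T+1)|\mathcal S|\le(H')^6$ states. The history-dependent value is still 1.

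The idle steps are deterministic. A clocked policy for $M'$ therefore yields one for $M$ with the same memory and performance. So negative instances stay negative.

Given a $b$-bit policy for $M$, use the idle steps to write its new register content $\mu$ as the block
$$01110\,\mu_10\,\mu_20\cdots\mu_b0 .$$
The pattern 111 occurs only in the first five bits of a block, so it reveals the position within the cycle of $T+1$ steps. After the first cycle, the last $2T+1$ observations always contain the previous block and the current observation of $M$. These determine both the next block and the next action of $M$. In the first cycle the whole history is visible. Hence a window of length $2T+1\le(H')^\delta$ simulates the policy.

Hardness of the existence problem follows as in Corollary 7.2, and membership as in Lemma 4.1. □

## 8 Discussion and Open Questions

For flat POMDPs, the complexity of policy existence peaks at intermediate amounts of memory, unless PSPACE = NEXP. In our hard instances an optimal history-dependent policy is easy to write down, by Lemma 6.2. The whole difficulty lies in deciding how much of the history can be forgotten.

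Three questions remain. First, Theorem 7.1 does not cover the line $\alpha+\beta=1$, where the factor $\log|\mathcal S|$ from Lemma 4.2 matters. Second, the exponent in Corollary 7.3 is optimal in terms of the horizon, but in terms of the number $n$ of states we obtain only the factor $n^{1/6-\varepsilon}$. We do not know whether $n^{1-\varepsilon}$ is possible. Third, our positive instances use $H^\delta$ bits. With $O(\log H)$ bits the problem is in NP, and it would be useful to know how large a memory gap remains NP-hard there.
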